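# A Short Proof of the CrowdSort Guarantees for Crowdsourced Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who crowdsources a ranking must pay agents enough to make them work, and check enough answers to catch those who are unreliable. Frangias, Lin, Vitercik, and Zampetakis showed that their mechanism CrowdSort ranks $n$ items using $s$ agents, with failure probability $\delta$ and $O(\log(s/\delta))$ verifications. Assuming Cramér's conjecture, each agent performs $\tilde O(n^{3/2}/s)$ comparisons. We give a short, unconditional proof of their guarantees, for both known and unknown costs of effort, that needs no combinatorial designs or prime numbers. The proof also yields (1) a workload of $\tilde O(n/\sqrt s)$ for $s\le n$, and (2) an exact formula for the principal's expected utility.

## 1 Introduction

Peer grading and the evaluation of language models both call for rankings that are too large for one expert to produce. The comparisons can be delegated, but the people who make them need a reason to be careful. Frangias, Lin, Vitercik, and Zampetakis [1] treat this as a problem of contract design. In their mechanism CrowdSort, a *principal* mixes a few verified pairs into every agent's assignment and pays the agents who order all of them correctly.

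Their main theorem [1, Theorem 3.6] concerns agents with private costs of effort. It bounds the workload, the number of verifications, and the failure probability, and it selects the payment in $O(s)$ time. A warm-up [1, Theorem 2.9] treats a common known cost and shows when delegation is profitable. We reprove both results from three short lemmas, in place of nine lemmas and a theorem on designs.

**Key challenges.** The difficult step in [1] is to allocate the pairs so that:

- (a) each agent sees few items, and
- (b) each unverified pair reaches exactly $r$ agents, for a given redundancy $r$.

In [1], an agent sorts several subsets of the items and reports every pair inside them. Condition (b) is met by choosing subsets that cover each pair exactly once. This leads to the social golfer problem, finite fields, dummy items, and gaps between primes.

However, an agent need not report everything he learns by sorting. The subsets may therefore overlap freely, provided that one team is responsible for each pair. We give the pair with indices $x<y$ to team $(x\bmod m,\ y\bmod m)$.

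### 1.1 Our contributions

1. **Distributing comparisons.** The rule above satisfies (a) and (b) by inspection. It shows each agent $O(n\sqrt{r/s})$ items, which improves the bound in [1] by a factor of order $\sqrt{rn/s}$. Our analysis also covers the original allocation, without Cramér's conjecture (Appendix C).
2. **One analysis for both models.** Costs matter only through the probability that an agent turns out to be reliable. Private costs therefore need no new lemma.
3. **Principal's utility.** We compute the expected utility exactly, and it is concave in that probability. The principal can thus optimize her true utility if she knows the cost distribution, and her exact worst-case utility if she has only an estimate. The proof in [1] optimizes a lower bound.

Some conventions are implicit in the statements of [1], which fail without them. Remarks 2.5 and 3.2 spell them out.

### 1.2 Related work

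**Contracts and verification.** The model, the payment rule, the disjoint verified pairs, the two union bounds, and the final search over payments all come from [1]. We know of no other proof of its theorems. Payments based on verified answers were studied earlier by Shah and Zhou [7] and by Gao, Wright, and Leyton-Brown [8]. In other models, rankings have been obtained with expert verifications [9] or by scoring agents against their peers [10].

**All-pairs computation.** Our allocation is the standard grid from parallel databases, in which the inputs are split into groups and each processor receives two groups. See Okcan and Riedewald [2], Ullman [3], and [4, Section 2.1].

**Ranking with reliable referees.** This area is closest to our allocation. Oruç and Atmaca [5] cover all pairs of proposals with a number of referees within a constant factor of a counting bound. Gelles, Lotker, and Mallmann-Trenn [6, Lemma 3.3] sort in one round by sorting the union of every two groups, and they also use affine planes. We claim no novelty for these constructions. Our observation is that the grid, with one team responsible for each pair, supplies everything the contract needs.

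## 2 Warm-up: Known and equal disutilities

Section 2.1 recalls the model. Sections 2.2–2.4 give the three lemmas, and Section 2.5 combines them. The proofs are in Appendix A.

### 2.1 Model and notation

There are $s$ agents and $n\ge2$ items $T=\{T_1,\dots,T_n\}$ with an unknown true order. Let $N=\binom n2$ and fix $\delta\in(0,1)$.

An agent who exerts effort is *good* with a known probability $\pi>0$ and is otherwise *bad*. An agent who exerts no effort is bad. Good agents answer correctly, and bad agents answer according to a uniformly random permutation of $T$. These random choices are independent across agents.

For integers $1\le v\le n/2$ and $1\le r\le s$, CrowdSort$(T,s,v,r)$ runs as follows.

1. The principal announces a payment $p$ and verifies a set $V$ of $v$ disjoint pairs.
2. Each agent commits to exerting effort or not. Ties are broken in favor of effort.
3. Every agent is assigned $V$. Every other pair is assigned to exactly $r$ agents.
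4. An agent *passes* if he orders all pairs of $V$ correctly. The principal pays $p$ to each agent who passes and outputs these agents' answers.

The ranking is *retrieved* if the output consists of exactly the $N$ true comparisons.

Let $d$ bound the number of comparisons an agent must perform to answer his pairs. Effort costs him $d\psi$, where $\psi\ge0$ is his disutility per comparison. Charging the full $d$ follows the proof of [1, Lemma 3.2]. Only part 4 of Theorem 3.1 depends on this, since a lighter load makes an agent more willing to work. In this section, $\psi$ is known and is the same for all agents.

The principal gains $\lambda\ge0$ for each pair answered in the output. She loses $\bar\psi\ge0$ per verification, in addition to the payments. As in [1], sorting the items herself is worth
$$U_0=\lambda N-2\bar\psi\, n\ln n .$$

### 2.2 Agents' incentives

A payment acts as a threshold on the disutility. For $\theta\ge0$, set
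$$\hat\pi=1-2^{-v},\qquad p(\theta)=\frac{d\,\theta}{\hat\pi\pi}.$$

**Lemma 2.1.** *A bad agent passes with probability $2^{-v}$. Under the payment $p(\theta)$, an agent with disutility $\psi$ exerts effort if and only if $\psi\le\theta$, and his expected utility is nonnegative.*

### 2.3 Allocation of items

Let $m=\lfloor\sqrt{s/r}\rfloor$. Form $m^2$ disjoint teams of $r$ agents, indexed by $\{0,\dots,m-1\}^2$. Agents left over receive only $V$. The whole allocation is the following rule.

> Assign each unverified pair $\{T_x,T_y\}$, where $x<y$, to every member of team $(x\bmod m,\ y\bmod m)$.

**Lemma 2.2.** *Every unverified pair is assigned to exactly $r$ agents. Each agent's unverified pairs involve at most $k=2\lceil n/m\rceil$ items, and we may take $d=v+k\lceil\log_2k\rceil$. If $s\le rn$, then*
$$k\le 6n\sqrt{r/s}\le 6rn^{3/2}/s .$$

We use this value of $d$ from now on. The range $s\le rn$ is that of [1], where each agent receives $rn/s$ subsets. Appendix C treats larger $s$.

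### 2.4 Correctness of CrowdSort

For $\alpha\in(0,1]$, let $v(\alpha)$ and $r(\alpha)$ be the least positive integers $v$ and $r$ satisfying
$$s(1-\alpha)2^{-v}\le\delta/2,\qquad n^2(1-\alpha)^r\le\delta/2. \tag{1}$$
These are the conditions of [1, Lemmas 2.7 and 3.5], written without logarithms. Since $1-\alpha\le e^{-\alpha}$,
$$v(\alpha)\le\lceil\log_2(2s/\delta)\rceil,\qquad r(\alpha)\le\lceil\alpha^{-1}\ln(2n^2/\delta)\rceil. \tag{2}$$

**Lemma 2.3.** *Suppose that the agents' types are independent.*

1. *If each agent is good with probability at least $\alpha$, and if $v\ge v(\alpha)$ and $r\ge r(\alpha)$, then the ranking is retrieved with probability at least $1-\delta$.*
2. *If each agent is good with probability $\gamma$, then the principal's expected utility is*
$$U(\gamma)=\lambda\big(N-(N-v)f^r-vf^s\big)-\bar\psi v-sp(1-f),\qquad f=\hat\pi(1-\gamma). \tag{3}$$
*This is a concave function of $\gamma\in[0,1]$.*

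### 2.5 Principal's incentives

Taking $\theta=\psi$ gives the warm-up theorem.

**Theorem 2.4** (cf. [1, Theorem 2.9]). *Let $v=v(\pi)$ and $r\ge r(\pi)$. Under the payment $p(\psi)$, CrowdSort$(T,s,v,r)$ has the following guarantees.*

1. *Each agent performs at most $d$ comparisons. If $s\le rn$, then $d=v+O(n\sqrt{r/s}\,\log n)$, and hence $d=v+O(rn^{3/2}\log n/s)$.*
2. *At most $\lceil\log_2(2s/\delta)\rceil$ comparisons are verified.*
3. *The ranking is retrieved with probability at least $1-\delta$.*
4. *Assume $\lambda\delta\le\bar\psi\, n\ln n$. The principal's expected utility is at least $U_0$ whenever*
$$\bar\psi\ge\frac{3sd}{\pi\, n\ln n}\,\psi. \tag{4}$$
*If $\pi=\Omega(1)$, $v,r=O(\log n)$, and $s\le rn$, then the coefficient of $\psi$ is $O(\sqrt{sr})$, and hence $O(\sqrt n\log n)$.*

**Remark 2.5.** The asymptotics of [1] count $r$ as $O(\log n)$ and neglect the term involving $\lambda$. Under these conventions, part 1 gives the workload $\tilde O(n^{3/2}/s)$ and part 4 gives the condition $\bar\psi/\psi=\Omega(\sqrt n\log n)$. Indeed, [1] assumes in part 4 that $\pi$ is bounded away from 1. Then (1) and $r=O(\log n)$ force $\pi=\Omega(1)$ and $\log(1/\delta)=O(\log n)$, so $v=O(\log n)$. We do not need the hypothesis $\delta<1/s^2$.

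Some restriction on both $r$ and $\lambda$ is necessary. If each agent sees at most $K$ items, counting pairs as in [5, 6] gives $s\binom K2\ge rN$. Thus $K=\Omega(n\sqrt{r/s})$, which also shows that Lemma 2.2 has the right order. If $\pi<1$, then (3) shows that $U(\pi)-U_0\to-\infty$ as $\lambda\to\infty$.

## 3 Agents with unknown disutilities

The main theorem follows from the same three lemmas with a different threshold. Its proof is in Appendix B.

### 3.1 Model and notation

The agents now have private disutilities $\psi_1,\dots,\psi_s\ge0$, drawn independently from a distribution with CDF $F$. The principal knows a CDF $\hat F$ on $[0,\infty)$ with $\|\hat F-F\|_\infty\le\epsilon$. She chooses a target number $g$ of agents to incentivize. The choice $g=0$ means sorting the items herself.

In running times, we charge unit cost for arithmetic (including powers, logarithms, and rounding) and for evaluating an available CDF or quantile.

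### 3.2 Payment function

For $g\in\{1,\dots,s\}$, the contract of [1] uses
$$\theta_g=\inf\{x\ge0:\hat F(x)\ge g/s\},\qquad \alpha_g=\pi(g/s-\epsilon),$$
$$v_g=v(\alpha_g),\qquad r_g=r(\alpha_g),\qquad p_g=p(\theta_g),$$
where $d$ and $\hat\pi$ are computed from $v_g$ and $r_g$. We call $g$ *feasible* if this contract is defined, that is, if $\theta_g<\infty$, $\alpha_g>0$, $v_g\le n/2$, and $r_g\le s$. The choice $g=0$ is always feasible.

### 3.3 Principal's incentives

The *guaranteed utility* of $g$ is the principal's least expected utility over all CDFs $F$ within $\epsilon$ of $\hat F$. When $\epsilon=0$, it is simply her expected utility.

**Theorem 3.1** (cf. [1, Theorem 3.6]). *For every feasible $g\ge1$, CrowdSort$(T,s,v_g,r_g)$ with payment $p_g$ has the following guarantees.*

1. *Each agent performs at most $d$ comparisons. If $s\le r_gn$, then $d=v_g+O(n\sqrt{r_g/s}\,\log n)$. With $r_g$ counted as logarithmic, as in [1], this is $\tilde O(n^{3/2}/s)$.*
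2. *At most $\lceil\log_2(2s/\delta)\rceil$ comparisons are verified.*
3. *The ranking is retrieved with probability at least $1-\delta$. This also holds for the contracts built from larger $v$ and $r$.*

*Moreover:*

4. *In $O(s)$ time, the principal can compute a feasible $g^*\in\{0,\dots,s\}$ that maximizes her guaranteed utility. If she can evaluate $F$, she can instead maximize her true expected utility in $O(s)$ time.*

**Remark 3.2.** Part 4 is stated in [1] for the expected utility, but its proof there maximizes a lower bound computed from $\hat F$ and $\epsilon$. The guaranteed utility is the largest valid bound of this kind.

For $\epsilon>0$, the true optimum cannot in general be determined from $\hat F$. For example, let $\pi=1$ and $\bar\psi>0$, and let $\hat F$ be the point mass at $0$, so that all payments vanish. If $F=\hat F$, every feasible $g\ge1$ yields $\lambda N-\bar\psi v_g>U_0$. If $F$ moves mass $\epsilon$ to the point $1$, then $f>0$ in (3), and $g=0$ is the unique optimum for large $\lambda$.

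## 4 Conclusions and future directions

The guarantees of CrowdSort follow from a threshold payment, a grid of teams, and a union bound. Because every unverified pair goes to exactly $r$ agents, the principal's utility also has a closed form.

Two questions remain. The lower bound in Remark 2.5 applies because all pairs are assigned in advance. How much can a contract save by using two rounds, as the sorting algorithms of [6] do? Also, effort here is all or nothing. What can be guaranteed if an agent first inspects his assignment and then decides which pairs deserve effort?

## Appendix A: Omitted proofs from Section 2

**Proof of Lemma 2.1.** Swapping the two items of a verified pair is a bijection on permutations. It reverses the answer on that pair and, by disjointness, on no other verified pair. Hence all $2^v$ answer patterns on $V$ are equally likely, and exactly one of them passes.

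Effort therefore raises the probability of passing by $\pi\hat\pi$. It gains $\pi\hat\pi\,p(\theta)=d\theta$ and costs $d\psi$. Exerting no effort costs nothing, so the better choice has nonnegative utility. ∎

**Proof of Lemma 2.2.** Each unverified pair goes to one team, which has $r$ members. The indices of a team's items lie in at most two residue classes modulo $m$, each containing at most $\lceil n/m\rceil$ indices. An agent can sort these items by binary insertion with at most $k\lceil\log_2k\rceil$ comparisons, and then compare the $v$ verified pairs.

Since $s\ge r$, we have $m\ge\frac12\sqrt{s/r}$, so $k\le4n\sqrt{r/s}+2$. If $s\le rn$, then $1\le n\sqrt{r/s}\le rn^{3/2}/s$, which gives the last claim. ∎

**Proof of Lemma 2.3.** For part 1, a given agent is bad and passes with probability at most $(1-\alpha)2^{-v}$. A given pair is assigned to no good agent with probability at most $(1-\alpha)^r$. By (1) and a union bound over agents and pairs, none of these events occurs with probability at least $1-\delta$. In that case, the agents who pass are exactly the good ones, and together they answer every pair.

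For part 2, the agents fail independently, each with probability $f$. A pair is missing from the output exactly when all of its agents fail. This has probability $f^r$ for each of the $N-v$ unverified pairs, and $f^s$ for each of the $v$ verified pairs. The expected number of payments is $s(1-f)$. This proves (3). Concavity holds because $f$ is affine in $\gamma$, while $f^r$ and $f^s$ are convex for $f\ge0$. ∎

**Proof of Theorem 2.4.** By Lemma 2.1, all agents exert effort, so each is good with probability $\pi$. Parts 1, 2, and 3 follow from Lemma 2.2, inequality (2), and Lemma 2.3, respectively.

For part 4, we have $f\le1-\pi$ and $s\ge r$. By (1), the expected number of missing pairs is at most $N(1-\pi)^r\le\delta/4$. Also $v\le n/2\le n\ln n$, and $p\le2d\psi/\pi$ because $\hat\pi\ge\frac12$. Therefore (3) and the hypotheses give
$$U(\pi)-U_0\ \ge\ \bar\psi\,n\ln n-\frac{\lambda\delta}4-\frac{2sd\psi}{\pi}\ \ge\ \Big(1-\frac14-\frac23\Big)\bar\psi\,n\ln n\ \ge\ 0.$$
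Finally, if $v=O(\log n)$ and $s\le rn$, then part 1 gives $sd=O(n\sqrt{sr}\log n)$, and $\sqrt{sr}\le r\sqrt n$. ∎

## Appendix B: Omitted proofs from Section 3

**Proof of Theorem 3.1.** By Lemma 2.1, agent $i$ exerts effort exactly when $\psi_i\le\theta_g$. The agents are therefore good independently, each with probability $\gamma_g=\pi F(\theta_g)$. This probability lies between
$$\gamma_g^-=\pi\big(\hat F(\theta_g)-\epsilon\big)\qquad\text{and}\qquad\gamma_g^+=\pi\min\{1,\hat F(\theta_g)+\epsilon\}.$$
Right-continuity gives $\hat F(\theta_g)\ge g/s$, so $\gamma_g^-\ge\alpha_g$. Parts 1, 2, and 3 again follow from Lemma 2.2, inequality (2), and Lemma 2.3.

For part 4, let $U_g$ be the function (3) with parameters $v_g,r_g,p_g$. The true expected utility is $U_g(\gamma_g)$. Both endpoints $\gamma_g^\pm$ are attained by CDFs within $\epsilon$ of $\hat F$. For $\gamma_g^+$, take $\min\{1,\hat F+\epsilon\}$. For $\gamma_g^-$, take $\max\{0,\hat F-\epsilon\}$ below $\theta_g+1$, and $\hat F$ from there on. By concavity, the guaranteed utility is exactly
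$$\min\{U_g(\gamma_g^-),\,U_g(\gamma_g^+)\}.$$

For each $g$, it takes constant time to solve (1) by taking logarithms, test feasibility, and evaluate either objective. Comparing the at most $s$ resulting values with $U_0$ finds $g^*$. ∎

## Appendix C: Additional variants

The proofs above do not use this appendix.

**The original allocation.** Lemmas 2.1 and 2.3 use only the value of $d$ and the fact that each unverified pair goes to exactly $r$ agents. They therefore apply to the allocation of [1] once we check these two properties.

Let $r\le s\le rn$, and let $q$ be the least prime with $q\ge\sqrt n$. This prime is fixed in advance and does not depend on $g$. Bertrand's postulate states that $(j,2j]$ contains a prime for every integer $j\ge1$. Taking $j=\lfloor\sqrt n\rfloor$ gives $q\le2\sqrt n$.

The allocation of [1] places the items at distinct points of $\mathbb F_q^2$, and its subsets are the $q(q+1)$ lines. These are shared evenly among $\lfloor s/r\rfloor$ teams of $r$ agents. Two points lie on exactly one line, so each unverified pair reaches exactly $r$ agents. Each team sorts $O(rn/s)$ lines of at most $q$ items, so
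$$d=v+O(rn^{3/2}\log n/s).$$
Both theorems thus hold unconditionally for the original allocation, with this $d$ and with $r\sqrt n$ in place of $\sqrt{sr}$.

**More than $rn$ agents.** If $s>rn$, the principal can run the mechanism on $rn$ agents chosen uniformly at random. Our results then apply with $rn$ in place of $s$, leaving $\theta_g$ and $\alpha_g$ unchanged. Each agent's expected workload is $(rn/s)\big(v+O(\sqrt n\log n)\big)$. The bound $\tilde O(n^{3/2}/s)$ therefore extends to this range in expectation, which is how [1] measures workload.

**Discarding conflicts.** Suppose that conflicting answers earn the principal nothing, as in the experiments of [1], or that wrong answers earn nothing. Her utility changes only if a bad agent passes, which has probability at most $\delta/2$. Its expectation therefore falls by at most $\lambda\delta N/2$.

Consequently, $g^*$ remains optimal up to $\lambda\delta N/2$, whereas the lower bound optimized in [1] concedes $\lambda\delta N$. If $\delta<1/n^2$, as the proof of [1, Theorem 2.9] assumes, the extra loss is at most $\lambda/4$. Part 4 of Theorem 2.4 then holds with $2\lambda$ in place of $\lambda\delta$.
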